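# On the pessimistic value functions of MPECs with monotone quadratic equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we characterize the pessimistic value functions of mathematical programs with equilibrium constraints (MPECs) with a linear objective and a monotone variational inequality of degree two on a polytope of unrestricted dimension. Over a compact semialgebraic set of Leader's strategies, they are exactly the bounded upper-semicontinuous semialgebraic functions. This remains true if the Leader acts only through an additive linear term. Hence the calmness estimate studied by Červinka, Matonoha and Outrata for affine equilibria has no analogue, with any modulus, in degree two. In contrast, if the quadratic map is the gradient of a convex cubic cost and the Leader acts additively, the estimate holds with the sharp Hölder exponent 1/2.

**Keywords:** MPEC; pessimistic solution; value function; monotone variational inequality; semialgebraic function

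## 1. Introduction

A Leader who cannot count on the cooperation of the Followers has to minimize a value function which is typically discontinuous. The accuracy of approximate solutions then depends on what is known about the structure of this function.

Consider the MPEC

$$
\underset{x}{\text{minimize}}\ \ f(x,y)\quad\text{subject to}\quad y\in S(x),\ \ x\in\omega, \tag{1}
$$

with the solution map

$$
S(x)=\{y\in\mathbb R^m \mid 0\in F(x,y)+N_C(y)\}. \tag{2}
$$

Throughout, $\omega\subset\mathbb R^n$ is non-empty and compact, $C$ is a non-empty convex polytope with normal cone $N_C$, $f$ and $F$ are continuous, and $F(x,\cdot)$ is monotone on $C$. The *optimistic* and *pessimistic* value functions on $\omega$ are

$$
\mu(x)=\min_{y\in S(x)}f(x,y),\qquad \vartheta(x)=\max_{y\in S(x)}f(x,y).
$$

The former is lower-semicontinuous (lsc). The latter is upper-semicontinuous (usc) and need not attain its infimum.

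Červinka, Matonoha and Outrata [6] therefore work with the lsc regularization $\hat\vartheta$ of $\vartheta$. Its local minimizers $\hat x$ are the first components of *relaxed pessimistic solutions*. They are approximated by *$(\delta,\varepsilon)$-pessimistic solutions*, whose first components satisfy $\|\tilde x-\hat x\|<\delta$ and $\hat\vartheta(\tilde x)=\vartheta(\tilde x)\le\hat\vartheta(\hat x)+\varepsilon$. The two tolerances are linked by an estimate of the form

$$
|\vartheta(x)-\hat\vartheta(\hat x)|\le L\|x-\hat x\|^\gamma\quad\text{for } x\in\omega \text{ near } \hat x \text{ with } \vartheta(x) \text{ near } \hat\vartheta(\hat x). \tag{3}
$$

For affine $F$, it is shown in [6] that $\vartheta$ is the maximum of finitely many functions, each continuous on a closed domain, and [6, Theorem 11] gives a sufficient condition for (3) with $\gamma=1$. The authors remark that such a disjunctive structure is not confined to affine data. It can, however, be lost already in degree two.

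*Example 1* Let $\omega=[0,1]^2$, $C=[0,1]^3$, $f(x,y)=x_1+y_1$ and

$$
F(x,y)=(y_2y_3,\ \ y_2-y_1y_3-x_1,\ \ y_3-y_1y_2+x_2).
$$

For $y,y'\in C$ and $d=y'-y$, one has

$$
\langle F(x,y')-F(x,y),d\rangle=d_2^2+d_3^2-(y_1+y_1')d_2d_3\ge0 .
$$

Comparison with the solution $(0,x_1,0)$ shows that all solutions have the form $(t,x_1,0)$. Such a point of $C$ is a solution if and only if $x_1t\le x_2$. Thus $\vartheta(x)=x_1+\min\{1,x_2/x_1\}$ for $x_1>0$, and $\hat x=0$ minimizes $\hat\vartheta$ with value $0$. For every $c\in(0,1)$, we have $\vartheta(\tau,c\tau)\to c$ as $\tau\searrow0$. So (3) fails with any right-hand side that tends to zero as $x\to\hat x$.

Our aim is to determine exactly how much is lost. We prove that, for semialgebraic $\omega$, *every* bounded usc semialgebraic function is a pessimistic value function with $f(x,y)=y_1$ and $F(x,y)=G(y)-Ax$, where $G$ is quadratic and monotone on a suitable polytope. We also prove that, if $G$ is a gradient and $f$ is locally Lipschitz, the disjunctive structure persists and (3) holds with $\gamma=1/2$.

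The closest earlier work is that of Bolte, Le, Pauwels and Vaiter [5]. They represent semialgebraic functions as value functions of polynomial bilevel programs with a non-convex lower level and unrestricted degree. With a convex lower level, they represent the semicontinuous piecewise polynomial functions. Universality theorems for Nash equilibria [10,12] likewise use non-monotone problems. On the convex side, continuous piecewise affine maps are linear images of solutions to parametric linear programs [8], and general continuous maps can be obtained from general convex data [2].

The difficulty here is to keep monotonicity and degree two simultaneously. Replacing monomials by new variables does not preserve monotonicity, and our result on gradients shows that no degree reduction of this strength exists for a single Follower with an additively perturbed convex cost.

The paper is organized as follows. Section 2 treats the affine and gradient cases and states the main theorem, which is proved in Section 3. Section 4 presents its consequences.

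We call a polynomial map *quadratic* if its degree is at most two, and we put $u_+=\max\{u,0\}$. The letters $c,K,K'$ denote positive constants. Besides the Tarski–Seidenberg theorem, we use three known facts.

- A variational inequality with a continuous map on a non-empty compact convex set has a solution [7, Corollary 2.2.5].
- For a convex polyhedron $\Xi$ and a linear map $\Pi$, the multifunction $u\mapsto\Xi\cap\Pi^{-1}(u)$ is Lipschitz on $\Pi(\Xi)$ in the Hausdorff distance [13].
- (Łojasiewicz inequality [4, Corollary 2.6.7].) Let $\varphi,h$ be continuous semialgebraic functions on a compact semialgebraic set, and let $\varphi$ vanish wherever $h$ does. Then $|\varphi|^q\le K|h|$ for some $K$ and some positive integer $q$.

## 2. Problem analysis

We begin with the situations in which (3) is valid.

**Theorem 2** *Let $f$ be locally Lipschitz and suppose that either*

(i) *$F$ is affine and $\gamma=1$; or*

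(ii) *$F(x,y)=\nabla\psi(y)+b(x)$, where $\psi$ is a polynomial of degree at most three that is convex on $C$, $b$ is locally Lipschitz, and $\gamma=1/2$.*

*Then there are finitely many compact sets $\Omega_i$ covering $\omega$ and $\gamma$-Hölder functions $\vartheta_i$ on $\Omega_i$ such that $\vartheta(x)=\max\{\vartheta_i(x)\mid x\in\Omega_i\}$. Moreover, (3) holds at every $\hat x\in\omega$.*

*Remark 3* Case (i) merely combines the decomposition in [6] with [13]. It shows that the condition in [6, Theorem 11] is not needed for locally Lipschitz objectives. The exponent in (ii) is sharp: the data $\omega=C=[0,1]$, $F=y^2-x$ and $f=y$ give $\vartheta(x)=\sqrt x$.

*Proof* For a non-empty face $\Phi$ of $C$, let $N_\Phi$ be the normal cone to $C$ at the relative interior points of $\Phi$. Put

$$
S_\Phi(x)=\{y\in\Phi\mid -F(x,y)\in N_\Phi\},\qquad \vartheta_\Phi(x)=\max_{y\in S_\Phi(x)}f(x,y).
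$$

Then $S=\bigcup_\Phi S_\Phi$, and the sets $\Omega_\Phi=\omega\cap\operatorname{dom}S_\Phi$ are compact.

It suffices to show that each $S_\Phi$, and hence each $\vartheta_\Phi$, is $\gamma$-Hölder on $\Omega_\Phi$. Indeed, for $x$ near $\hat x$, we have $\vartheta(x)=\vartheta_\Phi(x)$ for some $\Phi$ with $x,\hat x\in\Omega_\Phi$. There are only finitely many numbers $\vartheta_\Phi(\hat x)$. If $\vartheta(x)$ is also near $\hat\vartheta(\hat x)$, this forces $\vartheta_\Phi(\hat x)=\hat\vartheta(\hat x)$, and (3) follows.

In case (i), the graph of $S_\Phi$ is a convex polyhedron and [13] applies.

In case (ii), after passing to the affine hull of $C$, we may assume that $C$ has interior points. The Hessian $\nabla^2\psi$ is then affine and positive semidefinite on $C$. Let $E=\bigcap_{y\in C}\ker\nabla^2\psi(y)$, and let $\Pi$ be the orthogonal projection onto $E^\perp$.

Suppose that $\langle\nabla^2\psi(\cdot)d,d\rangle$ vanishes at two distinct points $y$ and $y+\tau d$ of $C$. Then $\nabla^2\psi(\cdot)d$ vanishes at both, and subtraction gives $\nabla^3\psi[d,d,\cdot]=0$. So $\langle\nabla^2\psi(\cdot)d,d\rangle$ is constant, hence zero, and $d\in E$.

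For a non-empty set $W$ of vertices of $C$, let $D_W$ be the subspace parallel to its affine hull, and define the seminorm $|d|_W$ by

$$
|d|_W^2=\sum_{v\in W}\langle\nabla^2\psi(v)d,d\rangle .
$$

If $d\in D_W\setminus\{0\}$ and $|d|_W=0$, the preceding observation applies to a segment in $\operatorname{conv}W$ and gives $\Pi d=0$. Therefore $\|\Pi d\|\le K|d|_W$ on $D_W$, with one constant $K$ for all $W$.

We claim that

$$
\langle\nabla\psi(y')-\nabla\psi(y),y'-y\rangle\ge c\|\Pi(y'-y)\|^3\quad\text{for all }y,y'\in C. \tag{4}
$$

Write $y=\sum a_vv$ and $y'=\sum a_v'v$ as convex combinations of the vertices. Put $d=y'-y$, $e=\|\Pi d\|$ and $W=\{v\mid a_v+a_v'\ge\sigma e\}$, where the constant $\sigma>0$ is small enough for $W$ to be always non-empty. For $v_0\in W$, the formula $d=\sum(a_v'-a_v)(v-v_0)$ shows that the distance from $d$ to $D_W$ is at most a constant times $\sigma e$. Hence

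$$
e\le K|d|_W+K'\sigma e,
$$

with $K'$ independent of $\sigma$. For $\sigma\le1/(2K')$, we get $|d|_W\ge e/(2K)$. The left-hand side of (4) equals

$$
\tfrac12\sum_v(a_v+a_v')\langle\nabla^2\psi(v)d,d\rangle\ge\tfrac12\sigma e|d|_W^2,
$$

which proves the claim.

Now let $x,x'\in\Omega_\Phi$, $y\in S_\Phi(x)$, $y'\in S_\Phi(x')$ and $d=y'-y$. Let $D$ be the subspace parallel to $\Phi$, and let $\bar d\in D$ be the component of $d$ orthogonal to $D\cap E$. Then $\|\bar d\|\le K\|\Pi d\|$. The vector $F(x',y')-F(x,y)$ is orthogonal to $D$, and $\nabla\psi(y')-\nabla\psi(y)$ is orthogonal to $E$. So (4) yields

$$
c\|\Pi d\|^3\le\langle\nabla\psi(y')-\nabla\psi(y),\bar d\rangle=\langle b(x)-b(x'),\bar d\rangle\le K'\|x-x'\|\,\|\Pi d\| .
$$

Thus $\Pi S_\Phi(x)$ is a single point $u(x)$, and $u$ is $\frac12$-Hölder. Since $\nabla\psi(y)$ depends on $y\in C$ only through $\Pi y$, we have $S_\Phi(x)=\Phi\cap\Pi^{-1}(u(x))$. It remains to apply [13]. ■

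Without the symmetry of the Jacobian, the situation is entirely different.

**Theorem 4** *Let $\omega$ be compact and semialgebraic. For functions $\alpha,\beta:\omega\to\mathbb R$, the following statements are equivalent.*

(a) *The functions $\alpha$ and $\beta$ are bounded and semialgebraic, $\alpha$ is lsc, $\beta$ is usc, and $\alpha\le\beta$.*

(b) *There are an integer $m$, a polytope $C\subset\mathbb R^m$, a quadratic map $G$ that is monotone on $C$, and a matrix $A$ such that the solution map (2) with $F(x,y)=G(y)-Ax$ satisfies*

$$
\{y_1\mid y\in S(x)\}=[\alpha(x),\beta(x)]\quad\text{for all }x\in\omega .
$$

*In that case, the MPEC (1) with $f(x,y)=y_1$ has $\mu=\alpha$ and $\vartheta=\beta$.*

The implication (b)⇒(a) holds because $S$ has non-empty values and a compact semialgebraic graph over $\omega$. The next section proves the converse.

## 3. Construction of the equilibria

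We introduce an auxiliary parameter $\eta$ and first produce the value $\eta^N\beta(x)$ exactly, for all $\eta$ below a threshold depending on $x$. We then substitute polynomials in $x$ for $\eta$ and remove the factor $\eta^N$ by the device from Example 1.

Three ingredients are borrowed. Weighting the layers of a triangular system to make it monotone is familiar from equilibrium networks [11]. Representing powers by repeated squaring is standard in conic optimization [3]. Shifting, rescaling and splitting a polynomial is a classical way to study its roots, cf. [1].

Dotted letters denote arbitrary increments. For a quadratic map $G:\mathbb R^m\to\mathbb R^m$, put $B_G(y,\dot y)=\langle\nabla G(y)\dot y,\dot y\rangle$. Then

$$
\langle G(y')-G(y),y'-y\rangle=B_G\big(\tfrac12(y+y'),\,y'-y\big). \tag{5}
$$

**Definition 5** *A* system *is a pair $(G,Y)$, where $G$ is quadratic, $Y\subset\mathbb R^m$ is a non-empty polytope, and $B_G\ge0$ on $Y\times\mathbb R^m$. An affine function $\ell$ is* stiff *if, for some $K$,*

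$$
\langle\nabla\ell,\dot y\rangle^2\le KB_G(y,\dot y)\quad\text{on }Y\times\mathbb R^m .
$$

*A* circuit *is a system together with a matrix $A\in\mathbb R^{m\times(n+1)}$ such that all components of $y\mapsto A^\top y$ are stiff.*

Write $\operatorname{Sol}(b)=\{y\mid b\in G(y)+N_Y(y)\}$. For $y\in\operatorname{Sol}(b)$ and $y'\in\operatorname{Sol}(b')$, the quantity (5) is at most $\langle b'-b,y'-y\rangle$. So a stiff function is constant on $\operatorname{Sol}(b)$, and its value is continuous in $b$. In a circuit, it defines the continuous semialgebraic function

$$
g(x,\eta)=\ell\big(\operatorname{Sol}(A(x,\eta))\big)\quad\text{on }\omega\times[0,1],
$$

which we call an *output*.

A statement holds *eventually* if, for each $x\in\omega$, it holds for all sufficiently small $\eta>0$. The threshold may depend on $x$. We identify functions that agree eventually, denote by $\mathcal O$ the set of outputs, and put

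$$
\mathcal R=\{\eta^{-N}g\mid g\in\mathcal O,\ N=0,1,2,\dots\}.
$$

Direct products of circuits are circuits. Hence finitely many outputs can be taken from one circuit, and $\mathcal O$ is a vector space. The circuit with $G(y)=y$ and $A=I$ on a large box shows that $\mathcal O$ contains $1,x_1,\dots,x_n$ and $\eta$.

**Lemma 6** *Let $\varphi$ be a semialgebraic function on a bounded semialgebraic set $X$.*

(i) *There are finitely many polynomials $P_j(\xi,t)$ such that, for each $\xi\in X$, $\varphi(\xi)$ is a root of some $P_j(\xi,\cdot)\not\equiv0$.*

(ii) *There are polynomials $e_1,\dots,e_r$, with $|e_j|\le1$ on $X$, such that whenever $\varphi(\xi)\ne0$, one has $0<|e_j(\xi)|\le|\varphi(\xi)|$ for some $j$.*

*Proof* Take polynomials whose signs describe the graph of $\varphi$. If (i) failed at $\xi$, these signs would be constant for $t$ near $\varphi(\xi)$, which is impossible for a graph.

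Let the $e_j$ be all their coefficients with respect to $t$, scaled so that $\sum|e_j|\le1$ on $X$. Consider the lowest non-zero coefficient of the polynomial $P_j(\xi,\cdot)$ from (i). It satisfies (ii) trivially if $|\varphi(\xi)|\ge1$. Otherwise, divide the equation $P_j(\xi,\varphi(\xi))=0$ by the lowest occurring power of $\varphi(\xi)$. ■

The next lemma appends a new block to a circuit without disturbing the values already computed.

**Lemma 7** *Let $a^*\in\mathcal O^k$ with $a_1^*=\eta^N$, $N\ge0$. Let $Z\subset\mathbb R^k\times\mathbb R^l$ be a polytope on which $0\le a_1\le1$. Let $H:\mathbb R^k\times\mathbb R^l\to\mathbb R^l$ be quadratic and satisfy*

$$
\langle\nabla H(a,z)(\dot a,\dot z),\dot z\rangle\ge c\,a_1\dot z_1^2-K\|\dot a\|^2 \tag{6}
$$

*for all $(a,z)\in Z$ and all increments. Suppose that a function $z^*(x,\eta)$ eventually satisfies $(a^*,z^*)\in Z$ and*

$$
\langle H(a^*,z^*),z-z^*\rangle\ge0\quad\text{for all }(a,z)\in Z. \tag{7}
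$$

*Then $\eta^Nz_1^*\in\mathcal O$, and so $z_1^*\in\mathcal R$.*

*Proof* Let $(G,Y,A)$ be a circuit that yields $a^*$ through a vector $\ell$ of stiff functions, and let $R=\max_Z|z_1|$. Define

$$
\begin{aligned}
\tilde Y&=\{(y,z,\zeta)\mid y\in Y,\ (\ell(y),z)\in Z,\ |\zeta|\le R\},\\
\tilde G(y,z,\zeta)&=\big(MG(y),\ H(\ell(y),z),\ c(\zeta-\ell_1(y)z_1)\big),
\end{aligned}
$$

and $\tilde A=(MA,0,0)$. With $a=\ell(y)$, the last block contributes

$$
c(\dot\zeta^2-a_1\dot z_1\dot\zeta-z_1\dot a_1\dot\zeta)\ge c\big(\tfrac14\dot\zeta^2-\tfrac12a_1^2\dot z_1^2-R^2\dot a_1^2\big)
$$

to $B_{\tilde G}$. By (6) and the stiffness of $\ell$, we obtain $B_{\tilde G}\ge B_G+\frac c4\dot\zeta^2$ for large $M$.

Eventually, for $y^*\in\operatorname{Sol}(A(x,\eta))$, the point $(y^*,z^*,\eta^Nz_1^*)$ belongs to $\tilde Y$. Thus $\tilde Y\neq\emptyset$, and we have a circuit in which $\zeta$ is stiff. This point solves the new variational inequality, because each of the three blocks makes a non-negative contribution to it. ■

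We write $\kappa$ for the variable $a_1$ in applications of this lemma.

**Lemma 8** *The sets $\mathcal O$ and $\mathcal R$ have the following properties.*

(i) *Both are rings and are closed under $u\mapsto u_+$.*

(ii) *If $u\in\mathcal R^k$ and $W\subset\mathbb R^k$ is semialgebraic, then the characteristic function of $\{u\in W\}$ belongs to $\mathcal R$.*

(iii) *If $u\in\mathcal R$ is eventually non-zero, then $1/u\in\mathcal R$.*

(iv) *Let $T:\mathbb R^k\to\mathbb R^k$ be quadratic with $\nabla T(z^0)$ invertible, and let $T^{-1}$ be its local inverse. There is an open semialgebraic neighbourhood $W$ of $T(z^0)$ such that $T^{-1}(u)\in\mathcal R^k$ whenever $u\in\mathcal R^k$ eventually lies in $W$.*

(v) *If $u\in\mathcal R$ is eventually positive and $p$ is a positive integer, there is $\rho\in\mathcal R$ such that $\rho^p/u\to1$ as $\eta\searrow0$, for each $x$, and $\rho$ is eventually positive.*

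*Proof* (i) Apply Lemma 7 with $N=0$. For products, take $H=z-a_2a_3$ on a box with sufficiently large ranges of $a_2,a_3,z$. For positive parts, take $H=z-a_2$ on such a box with lower bound $z\ge0$. The assertions for $\mathcal R$ follow from those for $\mathcal O$.

(ii) Let $u\in\mathcal R$. For fixed $x$, its sign is constant for small $\eta$ by semialgebraicity. There is $N_0$, independent of $x$, such that eventually

$$
u=0\quad\text{or}\quad\eta^{N_0}\le|u|\le\eta^{-N_0}. \tag{8}
$$

The upper bound holds because outputs are bounded. The lower bound follows from Lemma 6(ii), since a non-zero polynomial in $\eta$ of degree at most $D$ exceeds $\eta^{D+1}$ in modulus for small $\eta$. With $\kappa=\eta^{N_0}$, we get

$$
\operatorname{sign}u=\kappa^{-1}\big((u+\kappa)_+-(u-\kappa)_+\big)-1\in\mathcal R .
$$

The characteristic function of a semialgebraic set is a polynomial in the signs of finitely many polynomials, which proves (ii). In particular, $\mathcal R$ is closed under definitions by finitely many semialgebraic cases.

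(iii) Since $1/u=u/u^2$, we may assume $u>0$. Choose $N\ge N_0$ with $b=\eta^Nu\in\mathcal O$, and let $\kappa=\eta^{2N}$. Take

$$
H=bz-\kappa^2,\qquad Z=\{0\le\kappa\le b\le1,\ 0\le z\le b\}.
$$

The left-hand side of (6) is

$$
b\dot z^2+(z\dot b-2\kappa\dot\kappa)\dot z\ge\tfrac b2\dot z^2-\tfrac12(|\dot b|+2|\dot\kappa|)^2,
$$

so (6) holds. The zero $z^*=\kappa^2/b$ is eventually feasible. Hence $z^*\in\mathcal R$ and $1/u\in\mathcal R$.

(iv) After affine changes of variables, $z^0=0$ and $T(z)=z+Q(z)$, where $Q$ is homogeneous of degree two. Choose $r\in(0,1]$ with $\|\nabla Q\|\le\frac12$ on $[-r,r]^k$. Then $T$ is injective on this cube, and its image contains an open cube $W\subset[-1,1]^k$ centred at zero.

Choose $\kappa=\eta^N$ with $v=\kappa u\in\mathcal O^k$, and take

$$
H=\kappa z+Q(z)-\kappa v,\qquad Z=\{0\le\kappa\le1,\ \|z\|_\infty\le r\kappa,\ \|v\|_\infty\le\kappa\}.
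$$

On $Z$, the left-hand side of (6) is at least

$$
\tfrac\kappa2\|\dot z\|^2+\langle(z-v)\dot\kappa-\kappa\dot v,\dot z\rangle\ge\tfrac\kappa4\|\dot z\|^2-K(\dot\kappa^2+\|\dot v\|^2).
$$

The point $z^*=\kappa T^{-1}(u)$ is eventually a feasible zero. Lemma 7 applies to each of its coordinates.

(v) Every odd integer divides some $2^k-1$ with $k\ge2$. By taking powers and iterating, it is therefore enough to treat $p=2$ and $p=2^k-1$. For sufficiently large $N>N_0$, the functions

$$
\kappa=\eta^{3pN},\qquad b=2\eta^{pN}u,\qquad b'=2\eta^{pN}
$$

belong to $\mathcal O$. Introduce variables $s,\pi,\pi'$, with $s$ in the role of $z_1$, and set

$$
H_\pi=2\pi+s\pi'-b,\qquad H_{\pi'}=2\pi'+s\pi-b' .
$$

For $p=2$, add $H_s=s^2-\pi\pi'$ and the constraint $s\ge\kappa$. For $p=2^k-1$, use variables $s_1=s,s_2,\dots,s_k$ and $\lambda_1,\dots,\lambda_{k-1}$, impose $\lambda_1\ge\kappa$, and add

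$$
H_{s_j}=2\lambda_js_j-\lambda_{j-1}\quad(1\le j\le k),\qquad H_{\lambda_j}=s_{j+1}-s_j^2\quad(1\le j<k),
$$

where $\lambda_0$ stands for $\pi\pi'$ and $\lambda_k$ for $2^{-k}$. In both cases, all variables of $Z$ are also restricted to $[0,1]$.

After cancellation, the left-hand side of (6) is

$$
2\dot\pi^2+2\dot\pi'^2+2s\dot\pi\dot\pi'-\dot b\dot\pi-\dot b'\dot\pi'+
\begin{cases}2s\dot s^2,&p=2,\\ 2\sum_{j=1}^k\lambda_j\dot s_j^2,&p=2^k-1.\end{cases}
$$

This is at least $2\kappa\dot s^2-\frac14(\dot b^2+\dot b'^2)$, so (6) holds.

To find a zero of $H$, put

$$
\pi=\frac{2b-sb'}{4-s^2},\qquad\pi'=\frac{2b'-sb}{4-s^2},
$$

and, in the second case, $s_j=s^{2^{j-1}}$ and $\lambda_j=2^{-j}s^{2^k-2^j}$ for $j\ge1$. The only remaining equation is $s^p=\pi\pi'$.

Let $\sigma=\eta^{2N}u^{1/p}$, so that $\sigma^p=bb'/4$. By (8), $\sigma\max\{u,1/u\}\to0$. Thus, for fixed $x$, we have $2\pi/b\to1$ and $2\pi'/b'\to1$, uniformly in $s\in[\sigma/2,2\sigma]$. By the intermediate value theorem, the equation eventually has a solution $s^*$ in this interval, and $s^*/\sigma\to1$.

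Eventually all variables lie in $[0,1]$, $s^*\ge\eta^{3N}\ge\kappa$ and $\frac12(s^*)^{p-1}\ge\kappa$. So the zero is feasible, and we may take $\rho=\eta^{-2N}s^*$. ■

The roots in (v) are only asymptotically correct. They serve to rescale polynomials, after which (iv) yields exact roots.

**Proposition 9** *Every semialgebraic function $\varphi:\omega\to\mathbb R$ belongs to $\mathcal R$.*

*Proof* We first show by induction on $d$ that, for $u\in\mathcal R^d$, there is a finite list of elements of $\mathcal R$ whose values eventually include all real roots of

$$
t^d+u_1t^{d-1}+\dots+u_d .
$$

The case $d=1$ is clear. For $d\ge2$, a shift of $t$ allows us to assume $u_1=0$. Where $u=0$, the only root is zero. We put zero on the list and, using Lemma 8(ii), replace $u_d$ by $1$ there. Then $v=\sum_{j\ge2}u_j^{2d!/j}$ is positive.

Take a positive $\rho\in\mathcal R$ with $\rho^{2d!}/v\to1$. Dividing the roots by $\rho$ replaces $u_j$ by $u_j/\rho^j\in\mathcal R$. We may thus assume that $u$ eventually lies in the compact set

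$$
\mathcal K=\Big\{a\in\mathbb R^d\ \Big|\ a_1=0,\ \ \tfrac12\le\sum_{j\ge2}a_j^{2d!/j}\le2\Big\}.
$$

Fix $a\in\mathcal K$. If the corresponding polynomial has no real root, the same holds on an open cube around $a$. Otherwise, it has a real root $t_0$ of some multiplicity $k$. Here $k<d$, because $k=d$ and $a_1=0$ would imply $a=0$. So it is the product of coprime monic polynomials $P_1=(t-t_0)^k$ and $P_2$ of lower degrees.

Multiplication of monic polynomials of degrees $k$ and $d-k$ is a quadratic map $\mathbb R^d\to\mathbb R^d$. Its derivative $(\dot P_1,\dot P_2)\mapsto P_2\dot P_1+P_1\dot P_2$ is injective by coprimality. Let $W$ be the neighbourhood of $a$ from Lemma 8(iv). Replace $u$ by $a$ where $u\notin W$. The resulting polynomial splits into two factors with coefficients in $\mathcal R$, to which the induction hypothesis applies.

Finitely many of these neighbourhoods cover $\mathcal K$. Joining their lists completes the induction.

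Now apply Lemma 6(i) to $\varphi$. Distinguish cases according to the degree of $P_j(x,\cdot)$ and divide by its leading coefficient, using Lemma 8(ii) and (iii). We obtain $r_1,\dots,r_l\in\mathcal R$ whose values eventually include $\varphi(x)$. The sets

$$
X_i=\{x\in\omega\mid r_i(x,\eta)=\varphi(x)\text{ for all sufficiently small }\eta>0\}
$$

are semialgebraic. They cover $\omega$, since each $r_i(x,\cdot)-\varphi(x)$ has constant sign for small $\eta$. A definition by cases gives $\varphi\in\mathcal R$. ■

Next we eliminate $\eta$. This is the only step that uses semicontinuity.

**Lemma 10** *Let $\beta:\omega\to[-R,R]$ be usc and semialgebraic. There are an output $g$, positive integers $N,k$, and finitely many polynomials $w_i,h_i$, with $0\le w_i\le1$ and $h_i\ge0$ on $\omega$, such that for $x\in\omega$ and $|t|\le R$,*

$$
t\le\beta(x)\iff w_i(x)^Nt\le g(x,w_i(x))+h_i(x)^{1/2^k}\ \text{ for all } i. \tag{9}
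$$

*Proof* By Proposition 9 and continuity, there are $N\ge1$ and an output $g$ such that $g(x,\eta)=\eta^N\beta(x)$ on a maximal interval $[0,\eta_0(x)]\subset[0,1]$ of positive length. The function $\eta_0$ is semialgebraic. Let $e_1,\dots,e_r$ be the polynomials given for it by Lemma 6(ii). For non-empty $I\subset\{1,\dots,r\}$, put

$$
w_I=\prod_{j\in I}e_j^2,\qquad h_I=\sum_{j\notin I}e_j^2 .
$$

If $h_I(x)=0$, then $I$ contains an index $j$ with $0<|e_j(x)|\le\eta_0(x)$. Hence $w_I(x)\le\eta_0(x)$ and

$$
g(x,w_I(x))=w_I(x)^N\beta(x). \tag{10}
$$

The semialgebraic set $\{(x,t)\mid x\in\omega,\ -R\le t\le\beta(x)\}$ is compact because $\beta$ is usc. On this set, the continuous function $(w_I^Nt-g(x,w_I))_+$ vanishes wherever $h_I$ does. By the Łojasiewicz inequality, a power of it is bounded by a multiple of $h_I$. As these functions are bounded, we may increase the exponents to a common value $2^k$ and absorb the constants into the $h_I$. This proves "⇒".

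For "⇐", take $I=\{j\mid e_j(x)\ne0\}$. Then $h_I(x)=0<w_I(x)$, and (10) gives $t\le\beta(x)$. ■

The inequalities (9) contain products with $t$, which must be free to vary over an interval and so cannot be stiff. The next lemma shows that one stiff factor suffices.

**Lemma 11** *Let $(G,Y)$ be a system and let $q_j=u_jv_j+\chi_j$, $j=1,\dots,l$, where $u_j$ is stiff, $v_j$ is affine and $\chi_j$ is convex quadratic. There is a system $(\tilde G,Y\times[0,1]^l)$ with the following property. Whenever the set*

$$
\Sigma(b)=\{y\in\operatorname{Sol}(b)\mid q_j(y)\le0\text{ for all }j\}
$$

*is non-empty, the solution set of the new system for the right-hand side $(b,0)$ is $\Sigma(b)\times\{0\}$.*

*Proof* Put

$$
\tilde G(y,\nu)=\Big(G(y)+\sum_j\nu_j\,(u_j\nabla v_j-v_j\nabla u_j+\nabla\chi_j)(y),\ \ M\nu-q(y)\Big).
$$

The term $v_j\nabla u_j$ has the opposite sign to the one in the gradient of a Lagrangian. Because of this, the products $\dot u_j\dot v_j$ cancel, and

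$$
B_{\tilde G}=B_G+\sum_j\big(M\dot\nu_j^2-2v_j\dot u_j\dot\nu_j+\nu_j\langle\nabla^2\chi_j\dot y,\dot y\rangle\big),
$$

where $\dot u_j=\langle\nabla u_j,\dot y\rangle$. Since $u_j$ is stiff and $v_j$ is bounded on $Y$, we get $B_{\tilde G}\ge\|\dot\nu\|^2$ for large $M$.

A point $(y,0)$ solves the new system if and only if $y\in\Sigma(b)$. If one such point exists, stiffness of $\nu$ implies that $\nu=0$ in every solution. ■

*Proof of Theorem 4, (a)⇒(b)* Let $R$ bound $|\alpha|$ and $|\beta|$. Apply Lemma 10 to $\beta$ and to $-\alpha$. For $|t|\le R$, the condition $\alpha(x)\le t\le\beta(x)$ becomes a finite family of inequalities

$$
\sigma_iw_i(x)^{N_i}t\le g_i(x,w_i(x))+h_i(x)^{1/2^{k_i}},\qquad\sigma_i\in\{1,-1\}. \tag{11}
$$

By Lemma 8(i), the polynomials $w_i$, $w_i^{N_i}$ and $h_i$ eventually agree with outputs of one circuit. By continuity, they agree with them at $\eta=0$. So there are a system $(G_0,Y_0)$, a matrix $A_0$ and stiff functions $\bar w_i,\bar\kappa_i,\bar h_i$ whose values on $\operatorname{Sol}(A_0x)$ are $w_i(x)$, $w_i(x)^{N_i}$ and $h_i(x)$ for all $x\in\omega$.

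For each $i$, take a separate circuit $(G_i,Y_i)$, with right-hand side $A_ix+\eta b_i$, that yields $g_i$ through a stiff function $\ell_i$. Add the variables $t\in[-R,R]$ and $r_{i,0},\dots,r_{i,k_i}\in[0,R']$, where $R'\ge1$ bounds all $h_i$ on $\omega$. On the product of these polytopes, consider the map $G$ with blocks

$$
MG_0(y^0),\qquad G_i(y^i)-\bar w_i(y^0)b_i,\qquad 0\ \text{ for } (t,r),
$$

and the right-hand side $Ax$ with blocks $MA_0x$, $A_ix$ and $0$.

Both $\bar w_i$ and $\langle b_i,\cdot\rangle$ are stiff in their own systems. Hence $B_G\ge\frac12(B_{G_0}+\sum_iB_{G_i})$ for large $M$. We obtain a system in which all the above functions remain stiff. Its solutions are described blockwise: $y^0$ solves its own system, $y^i$ solves the $i$th circuit at $(x,w_i(x))$, and $(t,r)$ is arbitrary within its bounds.

Apply Lemma 11 to the constraints

$$
\sigma_i\bar\kappa_i(y^0)\,t-\ell_i(y^i)-r_{i,0}\le0,\qquad r_{i,j-1}^2-r_{i,j}\le0\ \ (1\le j\le k_i),\qquad r_{i,k_i}-\bar h_i(y^0)\le0 .
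$$

At a solution, they can be satisfied by a choice of $r$ exactly when (11) holds, that is, when $t\in[\alpha(x),\beta(x)]$. This interval is non-empty for every $x\in\omega$. It is therefore the set of $t$-coordinates of the solutions of the new system, whose map is quadratic and, by (5), monotone on its polytope. Listing $t$ as the first coordinate gives (b). ■

## 4. Consequences and examples

Theorem 2(ii) describes a single Follower with a cubic cost. Two Followers with cubic costs already produce all the value functions of Theorem 4. The passage to a game is an explicit instance of Krauss's representation of monotone operators by saddle functions [9].

**Corollary 12** *Every pair $(\alpha,\beta)$ from Theorem 4(a) is the pair $(\mu,\vartheta)$ of an MPEC with a linear objective in which two Followers play a zero-sum game with a payoff of degree at most three, each solving a convex quadratic program over a fixed polytope.*

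*Proof* With $G,A,C$ from Theorem 4, put

$$
\Lambda(y,y')=\langle G(y')-Ax,y-y'\rangle+\tfrac12\langle\nabla G(y')(y-y'),y-y'\rangle .
$$

For $y'\in C$, this function is quadratic and convex in $y\in C$. By (5), $\Lambda(y,y')=-\Lambda(y',y)$. So $(y,y')$ is a saddle point on $C\times C$ if and only if both $\Lambda(\cdot,y)$ and $\Lambda(\cdot,y')$ are non-negative on $C$. The convex function $\Lambda(\cdot,y)$ vanishes at $y$ and has gradient $G(y)-Ax$ there. It is thus non-negative on $C$ exactly when $y\in S(x)$. Hence the equilibrium set is $S(x)\times S(x)$, and we take $f=y_1$. ■

*Example 13* Let $\omega=[-1,1]$ and $\alpha=\beta=|x|^{1/k}$, where $k$ is a positive integer. In the resulting MPEC, $\vartheta$ is continuous and attains its minimum at $0$. Nevertheless, (3) fails for every $\gamma>1/k$. So even continuity of $\vartheta$ guarantees no common Hölder exponent for monotone quadratic equilibria.

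*Example 14* Let $\omega=[-1,1]^n$, and let $U\subset\omega$ be any relatively open semialgebraic set with $0\in\operatorname{cl}U\setminus U$. Put $\alpha=0$, $\beta(x)=\|x\|$ on $U$, and $\beta=\sqrt n+1$ elsewhere. Theorem 4 yields an MPEC in which $\hat x=0$ is the unique global minimizer of $\hat\vartheta$ and the infimum of $\vartheta$ is not attained.

For $\varepsilon\le1$, the first components of the associated $(\delta,\varepsilon)$-pessimistic solutions are exactly the points $x\in U$ with $\|x\|<\delta$ and $\|x\|\le\varepsilon$. For instance, let $n=2$, $k\ge3$ and

$$
U=\{x\in\omega\mid x_1>0,\ x_1^2<x_2<x_1^2+x_1^k\}.
$$

These points then cover an area of at most $\delta^{k+1}$, and every ray from $\hat x$ avoids them near $\hat x$.

## 5. Conclusion

For equilibria on polytopes and locally Lipschitz objectives, estimate (3) holds with exponent $1$ if the equilibrium map is affine. It holds with the sharp exponent $1/2$ if the map is the additively perturbed gradient of a convex cubic. For general monotone quadratic maps, even with a linear objective and additive perturbations, the pessimistic value function can be any bounded usc semialgebraic function on a compact semialgebraic set. Any extension of the post-optimal analysis in [6] to this class must therefore use additional hypotheses.

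Our construction places no bound on the dimension of $C$ or on the number of its facets. It makes no assertion about computational complexity, and it leaves open which functions occur when the number of the Followers' variables is fixed.
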